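\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{A Simpler Analysis of Dynamic Regret for Online Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Zhang, and Song (2023) proved that online Frank-Wolfe (OFW) with line
search has dynamic regret $O(\sqrt{T(V_T+1)})$ on $T$ smooth convex losses
with function variation $V_T$. For strongly convex losses, they obtained
$O(T^{1/3}(V_T+1)^{2/3})$ on strongly convex sets and $O(V_T+1)$ with
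interior minimizers, and strengthened the last bound by using several updates
per round. We give a shorter, self-contained proof of all four results. The
original proof follows the error from one round to the next, with a separate
recursion in each setting. We charge the regret of each round to the decrease
that the update achieves on the loss of that same round. For any sequence of
decisions, these decreases add up to at most $V_T+O(1)$. The first bound then
follows by summing the Frank-Wolfe descent inequality, and the other three
follow from one further lemma. The algorithms and assumptions are unchanged,
and every constant is matched or reduced.
\end{abstract}

\section{Introduction}
In online convex optimization, a player chooses a point $\x_t$ of a compact
convex set $\K\subseteq\mathbb{R}^d$ in round $t=1,\dots,T$, after which a
convex loss $f_t$ is revealed. When the environment drifts, performance is
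often measured by the dynamic regret
\[
R_T=\sum_{t=1}^T h_t,\qquad h_t=f_t(\x_t)-f_t(\x_t^\ast),\qquad
\x_t^\ast\in\argmin_{\x\in\K}f_t(\x),
\]
and the drift by the function variation
$V_T=\sum_{t=2}^T\max_{\x\in\K}|f_t(\x)-f_{t-1}(\x)|$. On many sets, linear
optimization is much cheaper than projection. Online Frank-Wolfe (OFW)
\citep{HK12} takes advantage of this by updating with the Frank-Wolfe (FW)
method \citep{FW56}.

For smooth losses, \citet{WZS23} show that one FW step with line search per
round gives $R_T=O(\sqrt{T(V_T+1)})$, with no knowledge of $V_T$. They also
obtain the three faster rates in Table~\ref{tab}. In each setting, their
proof establishes a recursion of the form
\begin{equation}\label{eq:old}
h_{t+1}\le c_th_t+\epsilon_t+\max_{\x\in\K}|f_{t+1}(\x)-f_t(\x)|
+f_t(\x_t^\ast)-f_{t+1}(\x_{t+1}^\ast)
\end{equation}
for a suitable contraction factor $c_t$ and error $\epsilon_t$. It then sums
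the recursion, cancels the optimal values, repairs the shifted index at both
ends, and extracts $R_T$ from an inequality with the $h_t$ on both sides. On
strongly convex sets $c_t$ depends on the gradient, and the rounds are also
divided into two classes.

We show that the recursion \eqref{eq:old} can be dispensed with. Define the
\emph{progress} of round $t$ by
\[
\delta_t=f_t(\x_t)-f_t(\x_{t+1}).
\]
The player's loss is bounded, and the changes of the loss function raise it
by at most $V_T$ in total. Hence $\sum_t\delta_t\le V_T+O(1)$, whatever the
algorithm. It only remains to bound $h_t$ in terms of $\delta_t$, which is a
question about one step on one function. For smooth convex losses, the
descent inequality of FW already has this form, so the proof is finished by
adding it up. For the faster rates, unless the step is a full one, the same
inequality bounds the square of the FW gap by a multiple of $\delta_t$. A
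ball inside $\K$ bounds the gap from below, and two choices of the ball give
$h_t=O(\delta_t+\delta_t^{2/3})$ and $h_t=O(\delta_t)$.

\begin{table}[t]
\centering\small
\caption{The four bounds of \citet{WZS23} and the per-round inequalities from
which we derive their dependence on $V_T$. Losses are always smooth, and are
strongly convex in the last three rows. The path lengths $P_T^\ast,S_T^\ast$
are defined in Section~\ref{sec:multi}.}
\label{tab}
\begin{tabular}{|l|l|l|c|c|}
\hline
Setting & Dynamic regret & Bound on $h_t$ & There & Here\\
\hline
convex set & $O(\sqrt{T(V_T+1)})$ & $\delta_t/\sigma+O(\sigma)$
 & Thm.~2 & Thm.~\ref{thm:main}\\
strongly convex set & $O(T^{1/3}(V_T+1)^{2/3})$ & $O(\delta_t+\delta_t^{2/3})$
 & Thm.~3 & Thm.~\ref{thm:set}\\
interior minimizers & $O(V_T+1)$ & $O(\delta_t)$
 & Thm.~4 & Thm.~\ref{thm:int}\\
same, multiple updates & $O(\min\{P_T^\ast,S_T^\ast,V_T\}+1)$ & $O(\delta_t)$
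 & Thm.~5 & Thm.~\ref{thm:multi}\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
We recall the earlier dynamic regret bounds, and then identify the sources of
the ideas that we use.

\subsection{Projection-based Algorithms}
Dynamic regret goes back to the analysis of online gradient descent (OGD) by
\citet{Z03}, and \citet{BGZ15} bound it in terms of $V_T$. For smooth and
strongly convex losses, \citet{MSJR16} obtain a bound linear in the path
length of the minimizers. With interior minimizers and several gradient steps
per round, \citet{ZYYJZ17} reach $O(\min\{P_T^\ast,S_T^\ast\}+1)$, and
\citet{ZZ21} add $V_T$ to this minimum. More recently, \citet{KMT26} study
the error of each individual round when the losses drift gradually.

\subsection{Projection-free Algorithms}
For OFW with a constant step size and smooth losses, \citet{K21} prove a
bound of $O(\sqrt{T}(V_T+\sqrt{D_T}+1))$, where $D_T$ measures the variation
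of the gradients. \citet{ZXT23} remove the smoothness requirement. Both use a
recursion between consecutive rounds, which \citet{WZS23} sharpen to
\eqref{eq:old}. Later work treats distributed problems \citep{ZSZY23} and
arbitrary comparator sequences \citep{W23}. We know of no simpler published
proof of the bounds in Table~\ref{tab} than the original one, and so we take
it as our point of comparison.

\subsection{Discussions}
Bounding the total progress is the standard way to analyze gradient methods
on \emph{nonconvex} problems, and we borrow the idea from there. The closest
argument is that of \citet{LJ16}, who sums the descent inequality of FW for a
fixed nonconvex function. With changing functions, such telescoping sums are
used for gradient descent by \citet{HSZ17} and \citet{L22}. The same
cancellation also occurs implicitly whenever \citet{WZS23} sum their
recursion.

The one-step estimates come from offline optimization. The descent inequality
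is classical \citep{FW56,J13}. The ball around an interior minimizer goes
back to \citet{GM86}. The ball around a midpoint is used by \citet{GH15}, and
our treatment of it follows the scaling inequality of
\citet[Lemma~2.1 and Theorem~2.10]{KAP21}. For the path lengths we keep the
distance contraction argument of \citet{MSJR16} and \citet{ZYYJZ17}, as
\citet{WZS23} do. Our contribution is to combine these ideas into a direct
proof. Everything that we need is proved below.

\section{Main Results}
We begin with the bound on the total progress, and then state its
consequences for one and for several FW steps per round. Throughout, the
losses are convex and differentiable, $\|\cdot\|$ is the Euclidean norm, and
\[
M=2\max_{t\in[T],\,\x\in\K}|f_t(\x)|,\qquad B=M+V_T.
\]
We exclude the trivial case $M=0$.

\subsection{The Total Progress}
The first lemma involves neither convexity nor any particular algorithm.

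\begin{lem}\label{lem:sum}
Any points $\x_1,\dots,\x_{T+1}\in\K$ satisfy
$\sum_{t=1}^T\delta_t\le f_1(\x_1)-f_T(\x_{T+1})+V_T\le B$.
\end{lem}

\subsection{Online Frank-Wolfe with Line Search}
All our theorems use the following two assumptions.

\begin{assum}\label{a:smooth}
There is $\alpha>0$ such that
$f_t(\y)\le f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\frac{\alpha}{2}\|\y-\x\|^2$
for all $t\in[T]$ and $\x,\y\in\K$.
\end{assum}

\begin{assum}\label{a:diam}
Any two points of $\K$ are at distance at most $D$.
\end{assum}

An \emph{FW step} on a function $f$ from a point $\x\in\K$ computes
\[
\bv\in\argmin_{\y\in\K}\langle\nabla f(\x),\y\rangle,\qquad
g=\langle\nabla f(\x),\x-\bv\rangle,\qquad \ell=\|\x-\bv\|,
\]
where $g$ is called the FW gap, and moves to
\begin{equation}\label{eq:step}
\x^+=\x+\hat\sigma(\bv-\x),\qquad
\hat\sigma\in\argmax_{\sigma\in[0,1]}
\Big\{\sigma g-\frac{\alpha\sigma^2\ell^2}{2}\Big\}.
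\end{equation}
\emph{OFW with line search} \citep[Algorithm~1]{WZS23} starts from any
$\x_1\in\K$, and obtains $\x_{t+1}$ by one FW step on $f_t$ from $\x_t$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:diam} hold. Then OFW with line
search satisfies $R_T\le B/\sigma+\alpha\sigma D^2T/2$ for every
$\sigma\in(0,1]$. In particular,
\[
R_T\le\sqrt{MT(V_T+M)}+\frac{\alpha D^2}{2}\sqrt{\frac{(V_T+M)T}{M}}.
\]
\end{theorem}

\noindent\textbf{Remark.} The displayed bound is exactly Theorem~2 of
\citet{WZS23}. Our proof uses convexity only to bound $h_t$ by the FW gap.
The same bound therefore holds for the sum of the FW gaps, even if the smooth
losses are nonconvex.

\medskip
The faster rates need strongly convex losses, together with one of two
geometric conditions.

\begin{assum}\label{a:sc}
There is $\beta_f>0$ such that
$f_t(\y)\ge f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\frac{\beta_f}{2}\|\y-\x\|^2$
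for all $t\in[T]$ and $\x,\y\in\K$.
\end{assum}

\begin{assum}\label{a:set}
There is $\beta_K>0$ such that
$\gamma\x+(1-\gamma)\y+\gamma(1-\gamma)\frac{\beta_K}{2}\|\x-\y\|^2\z\in\K$
for all $\x,\y\in\K$, $\gamma\in[0,1]$, and unit vectors $\z$.
\end{assum}

\begin{assum}\label{a:int}
There is $r>0$ such that, for each $t\in[T]$, the set $\K$ contains the ball
of radius $r$ around $\x_t^\ast$.
\end{assum}

One lemma covers both conditions.

\begin{lem}\label{lem:step}
Let Assumptions~\ref{a:smooth}, \ref{a:diam}, and~\ref{a:sc} hold. Suppose an
FW step on $f_t$ leads from $\x\in\K$ to $\x^+$, and put
$h=f_t(\x)-f_t(\x_t^\ast)$ and $\delta=f_t(\x)-f_t(\x^+)$. Then $\delta\ge0$,
and the following statements hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:set}, $h\le2\delta+(\lambda\delta)^{2/3}$,
where $\lambda=4\sqrt2\,\alpha/(\sqrt{\beta_f}\,\beta_K)$.
\item[(b)] Under Assumption~\ref{a:int}, $h\le\kappa\delta$, where
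$\kappa=\alpha D^2/(\beta_fr^2)\ge4$.
\end{enumerate}
\end{lem}

Adding these inequalities over the rounds gives the next two theorems.

\begin{theorem}\label{thm:set}
Let Assumptions~\ref{a:smooth}, \ref{a:diam}, \ref{a:sc}, and~\ref{a:set}
hold. Then OFW with line search satisfies
\[
R_T\le\left(\frac{4\sqrt2\,\alpha(M+V_T)}{\sqrt{\beta_f}\,\beta_K}\right)^{2/3}
T^{1/3}+2(M+V_T).
\]
\end{theorem}

\begin{theorem}\label{thm:int}
Let Assumptions~\ref{a:smooth}, \ref{a:diam}, \ref{a:sc}, and~\ref{a:int}
hold. Then OFW with line search satisfies
\[
R_T\le\frac{\alpha D^2(M+V_T)}{\beta_fr^2}.
\]
\end{theorem}

\noindent\textbf{Remark.} Theorem~3 of \citet{WZS23} has $8\sqrt2$ in place
of our $4\sqrt2$. Their Theorem~4 has $4/\tilde r^2$ in place of our $1/r^2$,
where $\tilde r=\min\{r,\sqrt2\alpha D^2/\sqrt{\beta_fM}\}$. Both are thus
implied by the bounds above, and the truncated radius $\tilde r$ is not
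needed.

\subsection{Online Frank-Wolfe with Multiple Updates}\label{sec:multi}
\emph{OFW with $K$ updates} \citep[Algorithm~2]{WZS23} obtains $\x_{t+1}$
from $\x_t$ by $K$ successive FW steps on $f_t$. Write
\[
P_T^\ast=\sum_{t=2}^T\|\x_t^\ast-\x_{t-1}^\ast\|,\qquad
S_T^\ast=\sum_{t=2}^T\|\x_t^\ast-\x_{t-1}^\ast\|^2,\qquad
G=\max_{t\in[T]}\|\nabla f_t(\x_t)\|.
\]

\begin{theorem}\label{thm:multi}
Let Assumptions~\ref{a:smooth}, \ref{a:diam}, \ref{a:sc}, and~\ref{a:int}
hold, and let $(1-1/\kappa)^K\le\beta_f/(4\alpha)$. Then OFW with $K$ updates
satisfies
\[
R_T\le\min\left\{\frac{4\alpha(M+V_T)}{4\alpha-\beta_f},\;
2GD+2GP_T^\ast,\;\alpha D^2+2\alpha S_T^\ast\right\}.
\]
\end{theorem}

\noindent\textbf{Remark.} Theorem~5 of \citet{WZS23} states this bound for
the least $K$ with $C^K\le\beta_f/(4\alpha)$, where
$C=1-\beta_f\tilde r^2/(4\alpha D^2)$. Since $0<1-1/\kappa\le C$, that value
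of $K$ meets our condition.

\section{Theoretical Analysis}
This section proves all the statements above. The appendix derives the two
remaining theorems of \citet{WZS23}, on constant step sizes and on OGD.

\subsection{Proof of Lemma~\ref{lem:sum}}
Grouping the terms by the point at which they are evaluated gives
\[
\sum_{t=1}^T\delta_t=f_1(\x_1)-f_T(\x_{T+1})
+\sum_{t=2}^T\big(f_t(\x_t)-f_{t-1}(\x_t)\big).
\]
The first difference is at most $M$, and the last sum is at most $V_T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Consider an FW step on $f=f_t$ from any $\x\in\K$, and put
$h=f(\x)-f(\x_t^\ast)$ and $\delta=f(\x)-f(\x^+)$. Then
\begin{equation}\label{eq:descent}
0\le h\le\langle\nabla f(\x),\x-\x_t^\ast\rangle\le g
\qquad\text{and}\qquad
\delta\ge\sigma g-\frac{\alpha\sigma^2\ell^2}{2}
\quad\text{for all }\sigma\in[0,1].
\end{equation}
The first part follows from convexity and the choice of $\bv$. The second
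holds at $\sigma=\hat\sigma$ by smoothness, and hence at every $\sigma$ by
\eqref{eq:step}. Taking $\x=\x_t$ and using $\ell\le D$, we get
$h_t\le\delta_t/\sigma+\alpha\sigma D^2/2$ for $\sigma\in(0,1]$. By
Lemma~\ref{lem:sum}, these inequalities add up to
\[
R_T\le\frac{B}{\sigma}+\frac{\alpha\sigma D^2T}{2}.
\]
Finally, take $\sigma=\sqrt{B/(MT)}$, which is at most $1$ because
$V_T\le(T-1)M$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Write $f=f_t$. Setting $\sigma=0$ in \eqref{eq:descent} gives $\delta\ge0$.
In case (b), $\kappa\ge4$ because $D\ge2r$ and $\alpha\ge\beta_f$. If
$g\ge\alpha\ell^2$, then $\sigma=1$ gives $h\le g\le2\delta$, which implies
both claims. Otherwise $\ell>0$, and $\sigma=g/(\alpha\ell^2)$ gives
\begin{equation}\label{eq:upper}
g^2\le2\alpha\ell^2\delta.
\end{equation}
To bound $g$ from below, note that strong convexity yields
\[
h\le\|\nabla f(\x)\|\,\|\x-\x_t^\ast\|-\frac{\beta_f}{2}\|\x-\x_t^\ast\|^2
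\le\frac{\|\nabla f(\x)\|^2}{2\beta_f}.
\]
Hence, whenever $\rho\ge0$ and $\bc+\rho\z\in\K$ for all unit vectors $\z$,
the choice of $\bv$ implies
\begin{equation}\label{eq:lower}
g\ge\max_{\|\z\|=1}\langle\nabla f(\x),\x-\bc-\rho\z\rangle
\ge\langle\nabla f(\x),\x-\bc\rangle+\rho\sqrt{2\beta_fh}.
\end{equation}

(a) By Assumption~\ref{a:set}, we may take $\bc=(\x+\bv)/2$ and
$\rho=\beta_K\ell^2/8$. The last inner product in \eqref{eq:lower} equals
$g/2$, so $g\ge\frac14\beta_K\ell^2\sqrt{2\beta_fh}$. Multiplying this by
$g\ge h$ and using \eqref{eq:upper}, we find
$\frac14\beta_K\sqrt{2\beta_f}\,h^{3/2}\le2\alpha\delta$, that is,
$h^{3/2}\le\lambda\delta$.

(b) By Assumption~\ref{a:int}, we may take $\bc=\x_t^\ast$ and $\rho=r$. The
inner product is now nonnegative by \eqref{eq:descent}, so
$2\beta_fr^2h\le g^2\le2\alpha D^2\delta$, that is, $h\le\kappa\delta$. \qed

\subsection{Proof of Theorems~\ref{thm:set} and~\ref{thm:int}}
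Apply Lemma~\ref{lem:step} at $\x=\x_t$, sum over $t$, and use
Lemma~\ref{lem:sum}. Part (a) and the concavity of $s\mapsto s^{2/3}$ give
$R_T\le2B+T(\lambda B/T)^{2/3}$. Part (b) gives $R_T\le\kappa B$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
By Lemma~\ref{lem:step}(b), each FW step reduces the error $h$ to
$h-\delta\le(1-1/\kappa)h$. After $K$ steps,
\begin{equation}\label{eq:contract}
f_t(\x_{t+1})-f_t(\x_t^\ast)=h_t-\delta_t\le\frac{\beta_f}{4\alpha}h_t.
\end{equation}
Thus $h_t\le4\alpha\delta_t/(4\alpha-\beta_f)$, and Lemma~\ref{lem:sum} gives
the first bound.

For the other two, let $e_t=\|\x_t-\x_t^\ast\|$ and
$s_t=\|\x_t^\ast-\x_{t-1}^\ast\|$. As $\x_t^\ast$ is an interior minimizer,
$\nabla f_t(\x_t^\ast)=0$. So smoothness gives $h_t\le\alpha e_t^2/2$, and
strong convexity bounds the left side of \eqref{eq:contract} from below by
$\beta_f\|\x_{t+1}-\x_t^\ast\|^2/2$. It follows that
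$\|\x_{t+1}-\x_t^\ast\|\le e_t/2$, and therefore
$e_{t+1}\le(e_t+2s_{t+1})/2$ for $t<T$. For $p\in\{1,2\}$, convexity of the
$p$-th power yields $2e_{t+1}^p\le e_t^p+(2s_{t+1})^p$. Summing over $t<T$
and using $e_1\le D$, we obtain
\[
\sum_{t=1}^Te_t^p\le2D^p+2^p\sum_{t=2}^Ts_t^p.
\]
The second bound follows from $p=1$ and $h_t\le Ge_t$, which holds by
convexity. The third follows from $p=2$ and $h_t\le\alpha e_t^2/2$. \qed

\section{Conclusion and Future Work}
We have recovered the dynamic regret bounds of \citet{WZS23} by comparing the
regret of a round with the progress made in that round. The function
variation enters once, through a telescoping sum, and the two geometric
settings differ only in the choice of a ball. Since Lemma~\ref{lem:sum} holds
for arbitrary decisions, any update that bounds the error by a nondecreasing
concave function of its progress has a dynamic regret bound in terms of
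$V_T$. It would be interesting to extend the argument to FW with away steps,
where an individual step may make almost no progress.

\appendix
\section{Constant Step Sizes and OGD}
Let $\bv_t\in\argmin_{\y\in\K}\langle\nabla f_t(\x_t),\y\rangle$. OFW with
constant step size $\sigma$ sets $\x_{t+1}=\x_t+\sigma(\bv_t-\x_t)$. OGD with
step size $1/\alpha$ lets $\x_{t+1}$ be the projection of
$\x_t-\nabla f_t(\x_t)/\alpha$ onto $\K$. \citet{WZS23} analyze these
algorithms by two different arguments in their Theorems~1 and~6. The argument
for our Theorem~\ref{thm:main} gives both results, with the same constants.

\begin{theorem}
Let Assumptions~\ref{a:smooth} and~\ref{a:diam} hold, and let
$\sigma\in(0,1]$. Then OFW with constant step size $\sigma$ and OGD with step
size $1/\alpha$ both satisfy
\[
R_T\le\frac{f_1(\x_1)-f_T(\x_T^\ast)+V_T}{\sigma}
+\frac{\alpha\sigma(T-1)D^2}{2}.
\]
In particular, OGD satisfies $R_T\le B+\sqrt{2\alpha D^2(T-1)B}$.
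\end{theorem}

\begin{proof}
Let $Q_t(\y)=\langle\nabla f_t(\x_t),\y-\x_t\rangle+\frac{\alpha}{2}\|\y-\x_t\|^2$.
Completing the square shows that the OGD update minimizes $Q_t$ over $\K$.
For either algorithm, therefore,
\[
-\delta_t\le Q_t(\x_{t+1})\le Q_t\big(\x_t+\sigma(\bv_t-\x_t)\big)
\le-\sigma h_t+\frac{\alpha\sigma^2D^2}{2}.
\]
Use this for $t<T$. The point $\x_{T+1}$ is never played, so we may redefine
it as $\x_T^\ast$, which makes $\sigma h_T\le h_T=\delta_T$. Summing and
applying Lemma~\ref{lem:sum} proves the first claim. Since OGD does not
depend on $\sigma$, we may then put $A=\alpha D^2(T-1)/2$ and choose
$1/\sigma=1+\sqrt{A/B}$. This gives
$R_T\le B/\sigma+\sigma A\le B+2\sqrt{AB}$, which is the second claim.
\end{proof}

\end{document}
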